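\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\F}{\mathcal F}
\newcommand{\HH}{\mathcal H}
\newcommand{\LL}{\mathcal L}
\newcommand{\Var}{\mathrm{Var}}

\title{Credit Risk: How Much Data Is Needed to Tell\\ Frailty from Contagion?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Corporate defaults cluster more than observed covariates can explain. Two standard remedies add to the log default intensity either a hidden Ornstein--Uhlenbeck factor (frailty) or a weighted count of past defaults (contagion). We determine when data can separate them. Let $\sigma^2$ be the variance of the factor, $\lambda$ the expected number of defaults per mean reversion time, and $T$ the length of the record in that unit. We prove that the answer is governed by $T\min(\lambda^5\sigma^{12},\lambda\sigma^4)$. If this quantity tends to zero, a contagion model reproduces the law of the whole record in total variation. If it and $T$ tend to infinity, the likelihood ratio separates frailty from each such model. When defaults are rare, clustering is thus visible once $T\lambda^2$ is large, but its source stays hidden until $T\lambda^5$ is large. Below this threshold the frailty likelihood has a closed form approximation with vanishing error. The proofs rest on two-sided bounds for the third posterior cumulant of the hidden factor.\\
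\textit{Keywords - credit risk, default clustering, frailty, contagion, log-Gaussian Cox process, Hawkes process, correlation inequalities.}
\end{abstract}

\section{Introduction}

\textbf{Overview:} Intensity models built on observed covariates leave part of the clustering of corporate defaults unexplained (see Das, Duffie, Kapadia and Saita 2007). Whether the remainder comes from a hidden common factor or from defaults causing further defaults is a central empirical question in credit risk (see, e.g., Duffie, Eckner, Horel and Saita 2009, Lando and Nielsen 2010, Azizpour, Giesecke and Schwenkler 2018). The distinction matters for policy. Under contagion, rescuing one firm protects others. Under frailty it does not.

Deo and Juneja (2019) study how much data is needed to calibrate an intensity of the form $\exp(\beta^\intercal V_{i,t}-\alpha)$. In their regime the default rate is of order $\gamma\downarrow0$, and $\gamma^{-\delta}$ firms are followed for $\gamma^{-\zeta}$ periods. Conditioning on a rare default shifts the mean of Gaussian covariates by $\Sigma\beta$, and this gives them a closed form estimator of $\beta$ that is consistent when $\zeta>1-\delta$. They also analyse the bias caused by a hidden Gaussian covariate. Separately, they report that a covariate built from the previous month's defaults improves predictions on U.S. data.

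Their mean shift links these last two observations. Applied to the hidden covariate, it says that each default adds a fixed function of elapsed time to the apparent log intensity. That is exactly what a contagion covariate does. We ask how far this imitation goes, and how much data it takes to expose it.

The difficulty of separating true from apparent contagion goes back at least to Feller (1943). Hawkes (1971) gave a self-exciting process and a doubly stochastic process with the same second order structure. That learning about a hidden factor looks like contagion is well known in credit risk (see, e.g., Sch\"onbucher 2003, Frey and Runggaldier 2010). Approximate filters and moment closures relating the two kinds of model appear in Snyder (1972) and Rule and Sanguinetti (2018). More recently, Mori (2026) studies identifiability from aggregated default counts, and Jung and Lee (2026) separate certain Cox and Hawkes models through a third order statistic. The preprint arXiv:2612.26908 characterises the stationary linear Hawkes processes that are exactly Cox processes. We know of no earlier sharp sample size for separating frailty from the contagion model that imitates it best.

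\medskip
\noindent\textbf{Main Contributions: 1.} We find this sample size for Ornstein--Uhlenbeck frailty, the specification of Duffie et al.\ (2009). The critical quantity is $T\min(\lambda^5\sigma^{12},\lambda\sigma^4)$ (Theorem~\ref{thm:main}). The result covers sparse and dense defaults, allows observed covariates, and places no smoothness or decay condition on the contagion kernel.

\noindent\textbf{2.} In the regime of Deo and Juneja (2019), clustering is detectable when $\zeta>2(1-\delta)$, while its source becomes identifiable only at $\zeta=5(1-\delta)$ (Corollary~\ref{cor}). Between these lines, data generated by frailty give overwhelming evidence for contagion over conditional independence, and no specification test can reveal the mistake.

\noindent\textbf{3.} For rare defaults we give the imitating model in closed form, which replaces the nonlinear filter in the frailty likelihood. Its intercept is a distributed lag of the observed covariates. If that lag is omitted, the critical quantity is $T\lambda^3$ instead of $T\lambda^5$ (Proposition~\ref{prop:closed}).

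\noindent\textbf{4.} When $\lambda\sigma^2$ is large, we show that an additive Hawkes process imitates frailty for longer than any log-linear model does (Proposition~\ref{prop:add}). This last bound is one-sided.

\medskip
\noindent\textbf{Outline:} Section 2 defines the models and the frailty filter. Section 3 states the results and outlines the main argument. Section 4 concludes. Complete proofs are in the appendices.

\section{Frailty and Contagion Models}

\subsection{Default model}
Time is continuous and is measured in units of the mean reversion time of the hidden factor. Defaults of $m$ firms are recorded on $[-\ell,T]$, where $\ell\ge0$ and $T\ge1$ is an integer. The competing models describe the period $(0,T]$. The record on $[-\ell,0]$ is an observed initial history, and $\ell=0$ is allowed.

A defaulted firm is replaced at once. The covariates $V_{i,t}$ are unaffected by defaults and independent of the hidden factor, and we condition on them throughout. Thus
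\[
\Lambda_t=\sum_{i\le m}\exp(\beta^\intercal V_{i,t}-\alpha)
\]
is a given positive, bounded, measurable function. In every model below, a default at time $t$ belongs to firm $i$ with probability $\exp(\beta^\intercal V_{i,t}-\alpha)/\Lambda_t$. It therefore suffices to observe the counting measure $N$ of the default times. Let $(\F_t)$ be its filtration and let $N^t$ be its restriction to $[-\ell,t)$.

\textbf{Frailty:} Let $Z$ be a centred stationary Ornstein--Uhlenbeck process with covariance $R(s)=\sigma^2e^{-|s|}$, and put $W_t=\exp(Z_t-\sigma^2/2)$. Under $P$, given $Z$, the process $N$ is Poisson with intensity $\Lambda_tW_t$. Its $(\F_t)$-intensity is
\[
p_t=\Lambda_t\hat W_t,\qquad \hat W_t=E(W_t\mid N^t).
\]
All expectations and norms $\|\cdot\|_n$ refer to this model.

\textbf{Contagion:} A contagion model is a law $Q$ under which $N$ has intensity
\begin{equation}\label{eq:Q}
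q_t=\Lambda_te^{X_t},\qquad X_t=a_t+\int h_t(s)\,N^t(ds),\qquad 0<t\le T.
\end{equation}
Here $a$ and $h$ are arbitrary bounded measurable functions. They may depend on the covariates but not on the defaults. The initial history is given the same law as under $P$, which amounts to conditioning on it. We call $Q$ \emph{time-homogeneous} if $a$ is constant and $h_t(s)$ depends only on $t-s$. The process \eqref{eq:Q} may explode. Explosion is treated as an outcome that has probability zero under $P$.

We write $\dtv(P,Q)=\sup_D|P(D)-Q(D)|$, the supremum being over events determined by the record. The two error probabilities of any test sum to at least $1-\dtv(P,Q)$. The likelihood ratio and the Hellinger process are
\[
\LL_t=\exp\Big(\int_{(0,t]}\log\frac{q_s}{p_s}\,N(ds)-\int_0^t(q_s-p_s)\,ds\Big),\qquad
\HH_t=\frac12\int_0^t(\sqrt{p_s}-\sqrt{q_s})^2ds.
\]
For every set $D$ of non-exploding records, $Q(D)=E(\LL_T1_D)$.

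\subsection{Gaussian form of the filter}
Fix $t\in(0,T]$. For a finite non-negative combination $\nu$ of point masses in $[-\ell,t]$, define
\[
\Phi(\nu)=\log E\exp\Big(\int Z\,d\nu-\int_{-\ell}^t\Lambda W\Big),\qquad
\av{F}_\nu=E\Big[F\exp\Big(\int Z\,d\nu-\int_{-\ell}^t\Lambda W-\Phi(\nu)\Big)\Big].
\]
By Bayes' formula, $\av{\cdot}_{N^t}$ is the posterior law of $Z$. Hence $\log\hat W_t=G(N^t)$, where $G(\nu)=\log\av{W_t}_\nu$.

Tilting by $\exp(\int Z\,d\nu)$ shifts the mean of $Z$ by $S_\nu(s)=\int R(s-r)\,\nu(dr)$. This fact is familiar for log-Gaussian Cox processes (see Coeurjolly, M{\o}ller and Waagepetersen 2017). Using it twice gives
\begin{equation}\label{eq:CM}
G(\nu)=S_\nu(t)+\log\rho_\mu(t),\qquad \mu=\Lambda e^{S_\nu},
\end{equation}
where, with integrals over $[-\ell,t]$,
\begin{equation}\label{eq:rho}
\rho_\mu(s)=\frac{E[W_s\exp(-\int\mu W)]}{E\exp(-\int\mu W)}
=\frac{E\exp(-\int\mu_re^{R(s-r)}W_r\,dr)}{E\exp(-\int\mu W)}\le1.
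\end{equation}
The first term in \eqref{eq:CM} is a contagion covariate. Only the part of the second term that is nonlinear in $\nu$ can betray the frailty.

\section{Analysis of the Testing Problem}

\subsection{Asymptotic formulation}
Fix $A\ge1$ and assume throughout that $0<\sigma\le A$. The parameter $\lambda>0$ gives the size of $\Lambda$. Set
\[
u=\lambda\sigma^2,\qquad k=\max(1,\sqrt u),\qquad
I=\sigma^2\min(u^5,u)=\min(\lambda^5\sigma^{12},\lambda\sigma^4).
\]
Up to constants, $u$ is the excess number of defaults that accompany a given default. Unless stated otherwise, positive constants $c,C$ depend only on $A$ and may change from line to line. So $\lambda$, $\sigma$, $\ell$ and $T$ may vary together in any way.

\subsection{Main results}

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item If $\Lambda\le\lambda$ on $[-\ell,T]$, there is a contagion model $Q$ with $h\ge0$ such that
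\[
\dtv(P,Q)\le C\sqrt{TI}.
\]
Its $a_t$ and $h_t$ depend on $\Lambda$ only through its values up to time $t$. If $\Lambda\equiv\lambda$ and $\ell$ is large enough in terms of $(\lambda,\sigma,T)$, then $Q$ can be taken time-homogeneous.
\item Suppose that $\lambda/A\le\Lambda\le A\lambda$ on at least $T/A$ of the intervals $[j,j+1]$, $0\le j<T$. Put $J=T\min(I,1)$. For each $\epsilon>0$ there is $c=c(A,\epsilon)>0$ with the following property. Let $\mathcal Q$ be any finite family of contagion models. Choose frailty if and only if there is no explosion and $\LL_T\le e^{-cJ}$ for all $Q\in\mathcal Q$. This test errs with probability at most $\epsilon+|\mathcal Q|e^{-cJ}$ under $P$, and at most $e^{-cJ}$ under each $Q\in\mathcal Q$.
\item If every model in $\mathcal Q$ has $h=0$, Part 2 holds with $J=T\min(u^2,1)$.
\end{enumerate}
\end{theorem}

In particular, if $\lambda/A\le\Lambda\le\lambda$ and $T\to\infty$, then
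\[
\inf_Q\dtv(P,Q)\to
\begin{cases}0&\text{if }TI\to0,\\ 1&\text{if }TI\to\infty,\end{cases}
\]
where the infimum is over all models \eqref{eq:Q}.

\begin{corollary}\label{cor}
Let $\alpha=\log(1/\gamma)$, $m=\lceil\gamma^{-\delta}\rceil$, $T=\lceil\gamma^{-\zeta}\rceil$ and $\ell=0$, with $\beta$ and $\sigma,\delta,\zeta>0$ fixed. Suppose that each $V_{i,\cdot}$ has the law of a fixed stationary Gaussian process with continuous paths. Dependence across firms is arbitrary. As $\gamma\downarrow0$, in probability over the covariates,
\[
\inf_Q\dtv(P,Q)\to0\ \text{ if }\zeta<5(1-\delta),\qquad
\inf_Q\dtv(P,Q)\to1\ \text{ if }\zeta>5(1-\delta).
\]
The infimum over models with $h=0$ tends to $1$ whenever $\zeta>2(1-\delta)$.
\end{corollary}

Deo and Juneja (2019) argue that $\zeta<1$ is the realistic range. With at most $\gamma^{-4/5}$ firms, no record in that range separates the two mechanisms.

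\begin{remark}
Part 1 applies even to an analyst who knows all the parameters of both models. It also applies to coarser data, such as monthly counts. Part 2 takes the frailty parameters as known and allows exponentially many competitors. Some restriction on $\mathcal Q$ is unavoidable: for $\ell=0$, the law $P$ is itself a mixture of the models with $h=0$ and $a_t=\log W_t$.
\end{remark}

\noindent\textbf{Proof Outline of Theorem~\ref{thm:main}:} Write $\Delta_{\nu_1}F(\nu)=F(\nu+\nu_1)-F(\nu)$ and $D_r=\Delta_{\delta_r}$. Second differences of $X_t$ in the record vanish. Second differences of $G$ are integrals of third posterior cumulants. The task is therefore to bound these cumulants from both sides. Let $\kappa_\nu(s_1,s_2)$ and $\kappa_\nu(s_1,s_2,s_3)$ denote the joint cumulants of the $Z_{s_n}$ under $\av{\cdot}_\nu$.

\begin{lemma}\label{lem:cum}
Let $v_s=\Lambda_s\av{W_s}_\nu$, and let $g$ be the covariance function of $Z$ after tilting its prior law by $\exp(-\frac12\int_{-\ell}^tv_sZ_s^2\,ds)$. For $s_1,s_2,s_3\in[-\ell,t]$,
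\begin{gather*}
0\le g(s_1,s_2)\le\kappa_\nu(s_1,s_2)\le R(s_1-s_2),\\
\int_{-\ell}^t\Lambda_se^{\av{\log W_s}_\nu}\prod_{n=1}^3g(s_n,s)\,ds
\ \le\ -\kappa_\nu(s_1,s_2,s_3)\ \le\
\int_{-\ell}^tv_s\prod_{n=1}^3R(s_n-s)\,ds.
\end{gather*}
\end{lemma}

The sign says that under frailty each default makes every other default less informative. It is an analogue of the inequality of Griffiths, Hurst and Sherman (1970). The two-sided form is in the spirit of the skeleton inequalities of Brydges, Fr\"ohlich and Sokal (1983), and our proof uses the dynamical form of the covariance representation of Helffer and Sj\"ostrand (1994). The consequences we need are as follows.

\begin{lemma}\label{lem:diff}
\begin{enumerate}
\item $\av{\log W_s}_\nu$ is non-decreasing in $\nu$, and $0\le\Delta_{\nu_1}\log\av{W_s}_\nu\le S_{\nu_1}(s)$.
\item $|D_rD_{r'}G(\nu)|\le C\int_{-\ell}^t\Lambda_s\av{W_s}_\nu R(t-s)R(r-s)R(r'-s)\,ds$.
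\item Let $t\ge1/2$ and $B=[t-1/(4k),t]$. Suppose that for all $s\in[t-1/2,t]$,
\[
\lambda/A\le\Lambda_s\le A\lambda,\qquad \av{\log W_s}_\nu\ge-\log M,\qquad \av{W_s}_{\nu+\nu_1+\nu_2}\le M.
\]
Then, with $c=c(A,M)>0$,
\[
\Delta_{\nu_1}G(\nu)\ge c\,\frac{\sigma^2}{k}\,\nu_1(B),\qquad
-\Delta_{\nu_1}\Delta_{\nu_2}G(\nu)\ge c\,\frac{\lambda\sigma^6}{k^4}\,\nu_1(B)\nu_2(B).
\]
\end{enumerate}
\end{lemma}

This explains the fifth power. For small $\lambda$ the filter is nonlinear only after two recent defaults, which has probability of order $\lambda^2$. The nonlinearity then has size $\lambda\sigma^6$. Its square is multiplied by the rate $\lambda$ of a third default, giving $\lambda^5\sigma^{12}$.

For Part 1 we turn the upper bound into a linear approximation of $G$ through a second order Poincar\'e inequality when $u\le1$, and we use a Kalman filter when $u\ge1$. For Part 2 we add two independent batches of defaults to the record. The batches are small enough that all four resulting records are plausible under $P$, but no linear function can fit $G$ at all four. A standard type of estimate (see Jacod and Shiryaev 2003, Chapter V) converts these comparisons of intensities into comparisons of laws.

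\begin{lemma}\label{lem:hell}
Let $q$ be any positive predictable intensity that is $P$-a.s.\ bounded on $(0,T]$. Then $E(\LL_T^{1/2}e^{\HH_T})\le1$. For every stopping time $\tau\in[0,T]$,
\[
\dtv(P,Q)\le P(\tau<T)+10\sqrt{E\HH_\tau}.
\]
\end{lemma}

\subsection{Closed form likelihood and lagged covariates}
Let $\ell=0$ and $f=e^R-1$. Let $Q^*$ be the contagion model with
\[
a_t^*=-\int_0^t\Lambda_sf(t-s)\,ds,\qquad
h_t^*(r)=R(t-r)-\int_0^t\Lambda_sf(t-s)f(r-s)\,ds.
\]

\begin{proposition}\label{prop:closed}
Suppose that $\ell=0$ and $\Lambda\le\lambda\le1$.
\begin{enumerate}
\item $\dtv(P,Q^*)\le C\sqrt{T\lambda^5}$.
\item The model with $a=0$ and $h_t(r)=R(t-r)$ is within $C\sqrt{T\lambda^3}$ of $P$.
\item Let $Q$ have $|h_t(r)|\le Ae^{-(t-r)}$. Suppose that $\Lambda_t\ge\lambda/A$ and $|a_t-a_t^*|\ge\lambda/A$ on a set of times of measure at least $T/A$. If $\lambda\to0$ and $T\lambda^3\to\infty$, then $\dtv(P,Q)\to1$.
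\end{enumerate}
\end{proposition}

When $T\lambda^5\to0$, Part 1 shows that the frailty log-likelihood equals the explicit log-likelihood of $Q^*$ up to $o_P(1)$. Part 3 prices an identifying assumption. An analyst who rules out a direct effect of lagged covariates takes $a_t$ constant, whereas $a_t^*$ moves with past macroeconomic conditions. When these movements are of order $\lambda$, the required record length falls from $\lambda^{-5}$ to $\lambda^{-3}$. The use of lagged covariates to separate state dependence from heterogeneity is classical in econometrics (see Chamberlain 1985).

\subsection{Additive contagion}
Some empirical studies let past defaults enter the intensity additively (see, e.g., Azizpour et al.\ 2018). Define
\begin{gather}
\dot\Pi_t=2\sigma^2-2\Pi_t-\Lambda_t\Pi_t^2,\qquad \Pi_{-\ell}=\sigma^2,\label{eq:ric}\\
b_t(s)=\Pi_s\exp\Big(-\int_s^t(1+\Lambda\Pi)\Big),\qquad
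L_t=\int_{-\ell}^tb_t(s)\,\big(N^t(ds)-\Lambda_s\,ds\big).\label{eq:L}
\end{gather}

\begin{proposition}\label{prop:add}
Suppose that $u\ge1$ and $\lambda/A\le\Lambda\le\lambda$. The model with intensity $\Lambda_t(1+L_t)$ is within $C(T\sigma^2\sqrt u)^{1/2}$ of $P$ in total variation. If $\Lambda\equiv\lambda$ and $\ell$ is large enough, the same holds for the Hawkes intensity
\[
\frac{\lambda}{\varkappa}+(\varkappa-1)\int e^{-\varkappa(t-s)}N^t(ds),\qquad \varkappa=\sqrt{1+2u}.
\]
\end{proposition}

For large $u$ this improves on the best log-linear model, for which the critical quantity is $T\sigma^2u$. We do not prove a matching converse for additive models.

\section{Conclusion}
We determined the record length at which Gaussian frailty and log-linear contagion become distinguishable. For low default portfolios it grows as the fifth power of the inverse default frequency, far beyond what is needed to estimate covariate effects or to detect clustering. On shorter records the two models assign nearly the same probability to every observable event, although they disagree about the effect of a rescue. Choosing between them then requires an exclusion restriction or other data. Our constants are not optimised, so the results give scaling laws and not a verdict on a particular data set. The sharp threshold for contagion with a general link function remains open.

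\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Azizpour, S., K. Giesecke, G. Schwenkler (2018). Exploring the sources of default clustering. \emph{J. Financial Economics} 129.

Brydges, D., J. Fr\"ohlich, A. Sokal (1983). The random-walk representation of classical spin systems and correlation inequalities II. \emph{Comm. Math. Phys.} 91.

Chamberlain, G. (1985). Heterogeneity, omitted variable bias, and duration dependence. In \emph{Longitudinal Analysis of Labor Market Data}. Cambridge University Press.

Coeurjolly, J.-F., J. M{\o}ller, R. Waagepetersen (2017). Palm distributions for log Gaussian Cox processes. \emph{Scand. J. Statist.} 44.

Das, S., D. Duffie, N. Kapadia, L. Saita (2007). Common failings: how corporate defaults are correlated. \emph{J. Finance} 62.

Deo, A., S. Juneja (2019). Credit risk: simple closed form approximate maximum likelihood estimator. arXiv:1912.12611.

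Duffie, D., A. Eckner, G. Horel, L. Saita (2009). Frailty correlated default. \emph{J. Finance} 64.

Feller, W. (1943). On a general class of ``contagious'' distributions. \emph{Ann. Math. Statist.} 14.

Frey, R., W. Runggaldier (2010). Pricing credit derivatives under incomplete information: a nonlinear-filtering approach. \emph{Finance Stoch.} 14.

Griffiths, R., C. Hurst, S. Sherman (1970). Concavity of magnetization of an Ising ferromagnet in a positive external field. \emph{J. Math. Phys.} 11.

Hawkes, A. (1971). Spectra of some self-exciting and mutually exciting point processes. \emph{Biometrika} 58.

Helffer, B., J. Sj\"ostrand (1994). On the correlation for Kac-like models in the convex case. \emph{J. Statist. Phys.} 74.

Jacod, J., A. Shiryaev (2003). \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer.

Jung, J., K. Lee (2026). Common signals, spurious cross-excitation, and identification in multivariate Hawkes processes. arXiv:2610.19428.

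Lando, D., M. Nielsen (2010). Correlation in corporate defaults: contagion or conditional independence? \emph{J. Financial Intermediation} 19.

Last, G., M. Penrose (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.

Michelen, M., W. Perkins (2023). Analyticity for classical gasses via recursion. \emph{Comm. Math. Phys.} 399.

Mori, S. (2026). Identifiability of contagion components amid environmental fluctuations in aggregated default counts. arXiv:2604.18118.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Math.} 1206.

Rule, M., G. Sanguinetti (2018). Autoregressive point processes as latent state-space models. \emph{Neural Computation} 30.

Sch\"onbucher, P. (2003). Information-driven default contagion. Working paper, ETH Z\"urich.

Snyder, D. (1972). Filtering and detection for doubly stochastic Poisson processes. \emph{IEEE Trans. Inform. Theory} 18.

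\emph{When is a Hawkes process a Cox process?} (2026). Preprint, arXiv:2612.26908.
\par}

\appendix

\section{Proof of Theorem~\ref{thm:main}, Part 1}\label{app:upper}
Here $\Lambda\le\lambda$. We need two more lemmas. All lemmas are proved in Appendix~\ref{app:lem}.

\begin{lemma}\label{lem:poin}
Let $u\le1$, and let $F=F(N^t)$ have uniformly bounded differences $D_rF$. Then, for every $s$,
\begin{align}
\Var F&\le C\lambda\int_{-\ell}^tE\big[(1+W_r^2)(D_rF)^2\big]dr,\label{eq:p1}\\
E\big[(1+W_s^2)(F-EF)^2\big]&\le C\lambda\int_{-\ell}^t\|D_rF\|_8^2\,dr.\label{eq:p2}
\end{align}
\end{lemma}

\begin{lemma}\label{lem:stop}
Let $u\le A^2$. There are $K=K(A)$ and a stopping time $\tau\in[0,T]$ such that $P(\tau<T)\le T\sigma^2u^5$, and $\sup_{0\le s\le T}S_{N^t}(s)\le K$ whenever $0<t\le\tau$.
\end{lemma}

\subsection{The case $u\le1$}
Set $h_t(r)=E\,D_rG(N^t)$, and choose $a_t$ so that $EX_t=EG(N^t)$. By Lemma~\ref{lem:diff}(1), $0\le h_t(r)\le R(t-r)$. Jensen's inequality gives $-\sigma^2/2\le EG(N^t)\le0$, so $a$ is bounded and non-positive. Together with \eqref{eq:CM}, this shows that both $X_t$ and $G(N^t)$ are at most $S_{N^t}(t)$.

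Apply \eqref{eq:p1} to $F=G-X_t$, whose differences are $D_rG-ED_rG$. Then apply \eqref{eq:p2} to each $D_rG$. The result is
\[
E(G-X_t)^2\le C\lambda^2\iint\|D_rD_{r'}G\|_8^2\,dr\,dr'.
\]
Since $\av{W_s}_{N^t}$ is a conditional expectation, its $L^8$ norm is at most $\|W_s\|_8\le C$. Lemma~\ref{lem:diff}(2) therefore gives
\[
\|D_rD_{r'}G\|_8\le C\lambda\sigma^6\int e^{-|t-s|-|r-s|-|r'-s|}\,ds.
\]
By Minkowski's inequality, the last integral has norm at most $2$ in $L^2(dr\,dr')$. Hence
\[
E(G-X_t)^2\le C\lambda^4\sigma^{12}.
\]
Take $\tau$ from Lemma~\ref{lem:stop}. For $0<t\le\tau$ we have $(\sqrt{p_t}-\sqrt{q_t})^2\le\lambda e^K(G-X_t)^2$. So $E\HH_\tau\le CT\lambda^5\sigma^{12}=CTI$ and $P(\tau<T)\le TI$. Lemma~\ref{lem:hell} gives the claim, which is trivial when $TI>1$.

Now let $\Lambda\equiv\lambda$ and $\ell\ge n$. Carry out the same construction for $\hat W_t^{(n)}$, the conditional mean of $W_t$ given the record on $[t-n,t)$. By stationarity the resulting model is time-homogeneous. By stationarity and martingale convergence,
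\[
\sup_{\ell\ge n,\ t>0}E\Big(\sqrt{\hat W_t}-\sqrt{\hat W_t^{(n)}}\Big)^2
\le\sup_{\ell\ge n,\ t>0}E|\hat W_t-\hat W_t^{(n)}|\to0\qquad(n\to\infty).
\]
So $E\HH_\tau\le CTI$ still holds when $n$ is large.

\subsection{The case $u\ge1$}
We take $X_t=L_t$ from \eqref{eq:L}. Note that $0<\Pi\le\sigma^2$ and $\int_{-\ell}^tb_t\Lambda<1$.

\textbf{Step 1: An exact error formula.} The kernel $b_t$ solves the Wiener--Hopf equation
\begin{equation}\label{eq:WH}
b_t(r)+\int_{-\ell}^tb_t(s)\Lambda_sR(s-r)\,ds=R(t-r),\qquad -\ell\le r\le t.
\end{equation}
For $r=t$, both the integral and $\sigma^2-\Pi_t$ solve $\dot x=-(2+\Lambda\Pi)x+\sigma^2\Lambda\Pi$ with $x_{-\ell}=0$. For fixed $r$ and $t>r$, the difference of the two sides of \eqref{eq:WH} solves $\dot x=-(1+\Lambda\Pi)x$, so it stays zero.

Put $\psi_s=W_s-1-Z_s$ and $\av{\cdot}=\av{\cdot}_{N^t}$. Gaussian integration by parts gives
\[
\av{Z_s}=\int R(s-r)\,\eta(dr),\qquad
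\eta(dr)=N^t(dr)-\Lambda_r\big(1+\av{Z_r}+\av{\psi_r}\big)dr\quad\text{on }[-\ell,t].
\]
Integrating \eqref{eq:WH} against $\eta$ yields $\av{Z_t}=L_t-\int b_t(s)\Lambda_s\av{\psi_s}\,ds$. Therefore
\begin{equation}\label{eq:err}
\varrho_t:=\hat W_t-1-L_t=E\Big(\psi_t-\int_{-\ell}^tb_t(s)\Lambda_s\psi_s\,ds\ \Big|\ N^t\Big).
\end{equation}
As $\|\psi_s\|_4\le C\sigma^2$, we obtain $\|\varrho_t\|_4\le C\sigma^2$.

\textbf{Step 2: Hellinger bound.} Let $\tau=T\wedge\inf\{t\ge0:|L_{t+}|>1\}$. For $0<t\le\tau$ we have $|L_t|\le1$, and so $|L_t|\le|\hat W_t-1|+\min(|\varrho_t|,1)$. Thus
\[
\big(\sqrt{\hat W_t}-e^{L_t/2}\big)^2\le e\,(\hat W_t-e^{L_t})^2\le C(\varrho_t^2+L_t^4)\le C\big(\varrho_t^2+(\hat W_t-1)^4\big).
\]
Since $\|\hat W_t-1\|_4\le\|W_t-1\|_4\le C\sigma$, it follows that $E\HH_\tau\le CT\lambda\sigma^4=CTI$.

\textbf{Step 3: The stopping probability.} Write $L_{t+}=L_t'+Y_t$, where $L_t'=\int b_t\Lambda(W-1)$. On $[0,T]$ we have $|L_t'|\le|L_0'|+\sup_{[0,T]}|W-1|$, and the right side has second moment at most $CT\sigma^2$. Next,
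\[
dY_t=-(1+\Lambda_t\Pi_t)Y_t\,dt+\Pi_t\big(N(dt)-\Lambda_tW_t\,dt\big),\qquad EY_0^2=\int b_0^2\Lambda\le\sigma^2.
\]
Let $\varsigma\in[0,T]$ be a stopping time of the filtration enlarged by $Z$. It\^o's formula and \eqref{eq:ric} give
\[
EY_\varsigma^2\le\sigma^2+\int_0^T\Lambda\Pi^2\le2\sigma^2(T+1).
\]
Take for $\varsigma$ the first time that $|Y|\ge1/2$, capped at $T$. Chebyshev's inequality then gives $P(\tau<T)\le CT\sigma^2\le CTI$, and Lemma~\ref{lem:hell} proves the claim.

If $\Lambda\equiv\lambda$, put $\Pi^\infty=(\varkappa-1)/\lambda$ and
\[
L_t^\infty=\Pi^\infty\int e^{-\varkappa(t-s)}N^t(ds)-(1-1/\varkappa).
\]
As $\ell\to\infty$, $\Pi\to\Pi^\infty$ uniformly on $[-\ell/2,T]$, and both kernels are bounded by $\sigma^2e^{-(t-s)}$. Hence
\begin{equation}\label{eq:steady}
\big\|\sup\nolimits_{0\le t\le T}|L_t-L_t^\infty|\big\|_4\to0.
\end{equation}
For large $\ell$, Steps 2 and 3 therefore apply to the time-homogeneous choice $X=L^\infty$. \qed

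\section{Proof of Theorem~\ref{thm:main}, Parts 2 and 3}
Constants in this section may depend on $A$ and $\epsilon$, but never on $Q$.

Let $\Omega_j=\exp(\sup_{[j,j+1]}|\log W|)$, so that $E\Omega_j\le C(A)$. Call $j$ \emph{good} if $\lambda/A\le\Lambda\le A\lambda$ on $[j,j+1]$ and $E(\Omega_j\mid\F_j)\le M_0$. Let $\mathcal E$ be the event that at least $T/(2A)$ indices are good. By Markov's inequality we can fix $M_0=M_0(A,\epsilon)$ with $P(\mathcal E)\ge1-\epsilon$.

Write $P_j,E_j$ for conditioning on $\F_j$. The main step is to show that, for good $j$ and $t\in[j+1/2,j+1]$,
\begin{equation}\label{eq:local}
E_j\min\big\{1,(\sqrt{p_t}-\sqrt{q_t})^2\big\}\ge c\min(I,1),
\end{equation}
and that $I$ can be replaced by $u^2$ when $h=0$.

\textbf{Step 1: Four records.} Let $x(\nu)=G(\nu)-a_t-\int h_t\,d\nu$, so that $x(N^t)=\log(p_t/q_t)$. For a constant $M$ chosen below, define the set of records
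\[
\mathcal D_y=\{\nu:\ |x(\nu)|\ge y,\ G(\nu)\ge-\log M\}.
\]
If $N^t\in\mathcal D_y$ and $y\le C$, then
\begin{equation}\label{eq:gap}
(\sqrt{p_t}-\sqrt{q_t})^2=p_t\big(1-e^{-x(N^t)/2}\big)^2\ge c\lambda y^2.
\end{equation}
Suppose $(\nu,\nu_1,\nu_2)$ satisfies the hypotheses of Lemma~\ref{lem:diff}(3). By monotonicity and Jensen's inequality, $G\ge-\log M$ at each of
\[
\nu,\qquad\nu+\nu_1,\qquad\nu+\nu_2,\qquad\nu+\nu_1+\nu_2.
\]
Also $\Delta_{\nu_1}\Delta_{\nu_2}x=\Delta_{\nu_1}\Delta_{\nu_2}G$. So one of these four records lies in $\mathcal D_y$ with
\begin{equation}\label{eq:y}
y=c\lambda\sigma^6k^{-4}\nu_1(B)\nu_2(B).
\end{equation}
If $h=0$, then $\Delta_{\nu_1}x=\Delta_{\nu_1}G$, and one of the first two records lies in $\mathcal D_{y'}$ with $y'=c\sigma^2k^{-1}\nu_1(B)$.

\textbf{Step 2: The case $\lambda\le1$.} Here $k\le A$. We have $P_j(\Omega_j\le2M_0)\ge1/2$. For $n=0,1,2$, the $P_j$-density of seeing exactly the defaults $r_1,\dots,r_n$ in $(j,t)$ is therefore
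\begin{equation}\label{eq:jan}
E_j\Big[\exp\Big(-\int_j^t\Lambda W\Big)\prod_{i\le n}\Lambda_{r_i}W_{r_i}\Big]\ge c\lambda^n.
\end{equation}
Let $\nu$ be the record up to time $j$. By the case $n=0$, $\av{\Omega_j}_\nu=E_j(\Omega_j\mid N^t=\nu)\le C$. By Jensen's inequality and Lemma~\ref{lem:diff}(1), Step 1 applies to $(\nu,\delta_r,\delta_{r'})$ for all $r,r'\in B$, with a constant $M$ and $y=c\lambda\sigma^6$. One of the following must then hold:
\begin{itemize}
\item $\nu\in\mathcal D_y$;
\item $\nu+\delta_r\in\mathcal D_y$ for a set of $r\in B$ of measure at least $|B|/2$;
\item $\nu+\delta_r+\delta_{r'}\in\mathcal D_y$ for a set of $(r,r')\in B^2$ of measure at least $|B|^2/4$.
\end{itemize}
In each case \eqref{eq:jan} gives $P_j(N^t\in\mathcal D_y)\ge c\lambda^2$. By \eqref{eq:gap}, the left side of \eqref{eq:local} is at least $c\lambda^5\sigma^{12}\ge cI$. If $h=0$, the same argument with one added point gives $P_j(N^t\in\mathcal D_{c\sigma^2})\ge c\lambda$, and hence the bound $cu^2$.

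\textbf{Step 3: The case $\lambda>1$.} Put $\vartheta=k/\sqrt\lambda$. Given $(Z,N)$, let $N_1,N_2$ be independent Poisson processes on $(j,t)$ with intensity $\vartheta(s-j)\Lambda_sW_s$. Let $P'$ be the $P_j$-law of any one of
\[
N^t,\qquad N^t+N_1,\qquad N^t+N_2,\qquad N^t+N_1+N_2.
\]
Given $Z$, this record is Poisson on $(j,t)$ with intensity $(1+i\vartheta(s-j))\Lambda_sW_s$, for some $i\in\{0,1,2\}$.

We bound the relative entropy of $P'$ with respect to the $P_j$-law of $N^t$ in two ways. Comparing the Poisson laws given $Z$ yields the bound $4\vartheta^2E_j\int_j^t\Lambda W\le C\vartheta^2\lambda$. Alternatively, $P'$ results from shifting $Z$ by $\phi_s=\log(1+i\vartheta(s-j))$, which vanishes at $s=j$. Under $P_j$, the process $Z$ after time $j$ still solves $dZ=-Z\,ds+\sqrt2\sigma\,dw$ with $w$ a Brownian motion. Girsanov's theorem yields the bound
\[
\frac1{4\sigma^2}\int_j^t(\dot\phi+\phi)^2\le\frac{4\vartheta^2}{\sigma^2}.
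\]
Since $\vartheta^2\min(\lambda,\sigma^{-2})=1$, the relative entropy is at most $C$. By the entropy inequality, every set $D$ of records satisfies
\begin{equation}\label{eq:ent}
P'(D)\,\log\frac1{P_j(N^t\in D)}\le C.
\end{equation}

On $B$ we have $s-j\ge1/4$. So on $\{\Omega_j\le2M_0\}$, the variables $N_1(B),N_2(B)$ are conditionally independent and Poisson, with means at least $c\vartheta\lambda/k=c\sqrt\lambda$. By the Paley--Zygmund inequality there is a constant $\pi_0>0$ such that
\[
P_j\big(N_1(B)\ge c\sqrt\lambda,\ N_2(B)\ge c\sqrt\lambda\big)\ge\pi_0.
\]
Markov's inequality gives $P_j(\av{\Omega_j}_{N^t}>M)\le M_0/M$. By \eqref{eq:ent}, we can fix $M$ so large that each of $\av{\Omega_j}_{N^t}$ and $\av{\Omega_j}_{N^t+N_1+N_2}$ exceeds $M$ with probability at most $\pi_0/4$.

With probability at least $\pi_0/2$, Step 1 therefore applies to $(N^t,N_1,N_2)$. By \eqref{eq:y} we may take
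\[
y=c\lambda^2\sigma^6k^{-4}=c\sigma^2\min(u^2,1).
\]
One of the four laws $P'$ thus gives $\mathcal D_y$ probability at least $\pi_0/8$, and \eqref{eq:ent} yields $P_j(N^t\in\mathcal D_y)\ge c$. As $\lambda y^2=cI$, \eqref{eq:gap} proves \eqref{eq:local}. If $h=0$, use $y'=c\sqrt\lambda\,\sigma^2/k\le C$, for which $\lambda y'^2=c\min(u^2,u)$.

\textbf{Step 4: The test.} Let $\xi_j=\frac12\int_j^{j+1}\min\{1,(\sqrt{p_t}-\sqrt{q_t})^2\}\,dt$, which is $\F_{j+1}$-measurable and lies in $[0,1/2]$. Since $e^{-\xi_j}\le1-\xi_j/2$, \eqref{eq:local} gives
\[
E_je^{-\xi_j}\le\exp\big(-c\min(I,1)\,1_{\{j\text{ good}\}}\big).
\]
Goodness of $j$ is $\F_j$-measurable, so iterated conditioning yields $E(e^{-\HH_T}1_{\mathcal E})\le e^{-cJ}$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:hell},
\[
E(\LL_T^{1/4}1_{\mathcal E})\le\big(E\LL_T^{1/2}e^{\HH_T}\big)^{1/2}\big(Ee^{-\HH_T}1_{\mathcal E}\big)^{1/2}\le e^{-c_1J}
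\]
for a constant $c_1>0$. With $c=4c_1/5$, Markov's inequality gives $P(\mathcal E,\ \LL_T>e^{-cJ})\le e^{-cJ}$. The event $\mathcal E$ does not depend on $Q$, so a union bound gives the error under $P$. Under $Q$, the error is at most $E(\LL_T;\ \LL_T\le e^{-cJ})\le e^{-cJ}$. Part 3 follows in the same way. \qed

\section{Proofs of Corollary~\ref{cor} and Propositions~\ref{prop:closed} and~\ref{prop:add}}

\textbf{Proof of Corollary~\ref{cor}:} Let $\Xi_j=m^{-1}\sum_i\exp(\sup_{[j,j+1]}|\beta^\intercal V_{i,t}|)$. By Fernique's theorem and Minkowski's inequality, each moment of $\Xi_j$ is bounded uniformly in $j$ and $\gamma$. By Jensen's inequality, $m\gamma/\Xi_j\le\Lambda\le m\gamma\,\Xi_j$ on $[j,j+1]$.

For any $\eta>0$, a union bound shows that $\Lambda\le\gamma^{1-\delta-\eta}$ on $[0,T]$ with probability tending to one. If $\zeta<5(1-\delta)$, apply Part 1 of the theorem with this $\lambda$ and small $\eta$.

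By Markov's inequality, at least half of the $\Xi_j$ are at most $A$, with probability at least $1-2E\Xi_0/A$. Apply Parts 2 and 3 with $\lambda=m\gamma$ and $|\mathcal Q|=1$. In the stated ranges $J\to\infty$. Finally let $\epsilon\to0$ and $A\to\infty$. \qed

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:closed}:} Interpolate in \eqref{eq:rho} along $\mu^\theta_r=\mu_r(1+\theta f(s-r))$ to get
\[
-\log\rho_\mu(s)=\int_0^1\!\!\int_0^t\mu_rf(s-r)\,\rho_{\mu^\theta}(r)\,dr\,d\theta.
\]
(Michelen and Perkins 2023 use a similar recursion for repulsive gases.) Since $\rho\le1$, this first gives $0\le1-\rho_\mu\le C\sup\mu$. Inserting that bound on the right and using \eqref{eq:CM},
\begin{equation}\label{eq:exp}
\Big|G(\nu)-S_\nu(t)+\int_0^t\Lambda_se^{S_\nu(s)}f(t-s)\,ds\Big|\le C\lambda^2\sup_{[0,t]}e^{2S_\nu}.
\end{equation}
Take $\tau$ from Lemma~\ref{lem:stop}, so that $P(\tau<T)\le CT\lambda^5$. Let $0<t\le\tau$ and write $S=S_{N^t}$. Then $G(N^t)$, $S(t)$ and the index $X_t^*$ of $Q^*$ are all at most $K$. By \eqref{eq:exp}, $|G(N^t)-S(t)|\le C\lambda$. Part 2 follows from Lemma~\ref{lem:hell}.

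For Part 1, \eqref{eq:exp} gives
\[
|G(N^t)-X_t^*|\le C\lambda^2+\lambda\int_0^tf(t-s)\chi(s)\,ds,\qquad
\chi(s)=e^{S(s)}-1-\int f(s-r)\,N^t(dr).
\]
Expand $e^{S(s)}=\prod_r(1+f(s-r))$, the product being over default times. This shows that $0\le\chi(s)\le e^K$ and $\chi(s)\le e^K\sum_{r<r'}f(s-r)f(s-r')$. The second factorial moment density of $N$ is at most $e^{\sigma^2}\lambda^2$. Hence $E(\chi(s)^2;\ t\le\tau)\le C\lambda^2$. It follows that $E((G-X_t^*)^2;\ t\le\tau)\le C\lambda^4$ and $E\HH_\tau\le CT\lambda^5$. Lemma~\ref{lem:hell} gives Part 1.

For Part 3, put $U_t=\int e^{-(t-r)}N^t(dr)$. Lemma~\ref{lem:diff}(1) gives $0\le G(N^t)-G(0)\le\sigma^2U_t$, and \eqref{eq:exp} gives $|G(0)-a_t^*|\le C\lambda^2$. So, on the given set of times,
\[
p_t\ge c\lambda,\qquad |X_t-G(N^t)|\ge\lambda/A-C\lambda^2-CU_t.
\]
Splitting the record at lag $2\log(1/\lambda)$ shows that $P(U_t>\lambda^2)\le2\lambda\log(1/\lambda)+\lambda\to0$, uniformly in $t$. By Markov's inequality, $\HH_T\ge cT\lambda^3$ with probability tending to one. Lemma~\ref{lem:hell} now gives $\LL_T\to0$ in probability, so $\dtv(P,Q)=E(1-\LL_T)_+\to1$. \qed

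\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:add}:} The intensity is positive because $\int b_t\Lambda<1$. Comparison in \eqref{eq:ric} gives $\Pi\ge(\varkappa-1)/\lambda$, so $\Lambda\Pi\ge ck$. Consequently, for $t>0$,
\[
1-\int_{-\ell}^tb_t\Lambda\le e^{-ckt}+\frac Ck,\qquad
\int_{-\ell}^tb_t(s)\Lambda_s\sqrt{t-s}\,ds\le\frac C{\sqrt k}.
\]
The mean value theorem and H\"older's inequality give $\|\psi_t-\psi_s\|_4\le C\sigma^2\sqrt{t-s}$. By \eqref{eq:err},
\[
\|\varrho_t\|_4\le C\sigma^2(k^{-1/2}+e^{-ckt}).
\]
Now $(\sqrt{\hat W_t}-\sqrt{1+L_t})^2\le\varrho_t^2/\hat W_t$, and $\|1/\hat W_t\|_2\le\|1/W_t\|_2\le C$. Hence $E\HH_T\le CT\lambda\sigma^4/k=CT\sigma^2\sqrt u$. Apply Lemma~\ref{lem:hell} with $\tau=T$. The Hawkes intensity equals $\lambda(1+L_t^\infty)$, so the second claim follows from \eqref{eq:steady}. \qed

\section{Proofs of Intermediate Lemmas}\label{app:lem}

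\textbf{Proof of Lemma~\ref{lem:cum}:}

\textbf{Step 1: Discretisation.} Take a finite grid in $[-\ell,t]$ containing $s_1,s_2,s_3$ and the atoms of $\nu$. Partition $[-\ell,t]$ into intervals, one containing each grid point $x$, and let $\Lambda^x$ be the integral of $\Lambda$ over that interval. Replace $\int\Lambda W$ by $\sum_x\Lambda^xW_x$ in the definition of $\av{\cdot}_\nu$. The grid values of $Z$ then have density proportional to
\[
\exp\Big(-\tfrac12z^\intercal\mathsf Hz+\nu^\intercal z-\sum_x\Lambda^xe^{z_x-\sigma^2/2}\Big),
\]
where $\mathsf H$ is the inverse of the matrix $(R(x-x'))$. The process $Z$ is Markov with positive correlations, so $\mathsf H$ is tridiagonal with non-positive off-diagonal entries.

\textbf{Step 2: Langevin representation.} Products of vectors are taken coordinatewise. The density above is invariant for
\[
dz=\big(\nu-\mathsf Hz-\mathsf v(\theta)\big)d\theta+\sqrt2\,dw,\qquad
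\mathsf v_x(\theta)=\Lambda^xe^{z_x(\theta)-\sigma^2/2}.
\]
By strong convexity, two solutions with the same noise approach each other at an exponential rate. So for each vector $\nu$ there is a stationary solution $z^\nu(\theta)$, $\theta\in\mathbb R$, and all of these can be driven by one Brownian motion. Moreover, $|z^{\nu'}-z^\nu|\le\|\mathsf H^{-1}\|\,|\nu'-\nu|$.

Let $U_{\mathsf v}(\theta,\theta')$ be the propagator of $\dot y=-(\mathsf H+\operatorname{diag}\mathsf v)y$, and put
\[
(\mathcal G_{\mathsf v}F)(\theta)=\int_{-\infty}^\theta U_{\mathsf v}(\theta,\theta')F(\theta')\,d\theta'.
\]
Because $-\mathsf H$ has non-negative off-diagonal entries, the Feynman--Kac formula reads
\begin{equation}\label{eq:FK}
U_{\mathsf v}(\theta,\theta')_{xx'}=\int\exp\Big(-\int_{\theta'}^\theta\mathsf v_{\omega(r)}(r)\,dr\Big)\pi(d\omega).
\end{equation}
Here $\pi$ is a non-random positive measure on grid-valued paths from $x'$ to $x$, with total mass $(e^{-(\theta-\theta')\mathsf H})_{xx'}$.

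Let $e_n$ be the unit vector at $s_n$. Subtracting the equations for nearby values of $\nu$ shows that
\[
y^{(n)}:=\partial_{e_n}z^\nu=\mathcal G_{\mathsf v}e_n,\qquad
\partial_{e_2}\partial_{e_3}z^\nu=-\mathcal G_{\mathsf v}\big(\mathsf v\,y^{(2)}y^{(3)}\big).
\]
The first difference quotients are bounded. The second ones at time $0$ are dominated by a multiple of $\int_{-\infty}^0\|e^{\theta\mathsf H}\|\,|\mathsf v(\theta)|\,d\theta$, which is integrable. We may therefore differentiate $\av{Z_{s_1}}_\nu=Ez^\nu_{s_1}(0)$ twice under the expectation:
\begin{align*}
\kappa_\nu(s_1,s_2)&=Ey^{(2)}_{s_1}(0),\\
-\kappa_\nu(s_1,s_2,s_3)&=E\int_{-\infty}^0\sum_xU_{\mathsf v}(0,\theta)_{s_1x}\,\mathsf v_x(\theta)\,y_x^{(2)}(\theta)\,y_x^{(3)}(\theta)\,d\theta.
\end{align*}

\textbf{Step 3: The bounds.} By \eqref{eq:FK}, $0\le U_{\mathsf v}\le U_0$ entrywise, and $\mathcal G_0e_n=\mathsf H^{-1}e_n$. Also $E\mathsf v_x(\theta)=\bar{\mathsf v}_x:=\Lambda^x\av{W_x}_\nu$. This gives the upper bounds $R(s_1-s_2)$ and $\sum_x\bar{\mathsf v}_x\prod_nR(s_n-x)$.

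For the lower bounds, insert \eqref{eq:FK} for each of the three propagators. Then $-\kappa_\nu(s_1,s_2,s_3)$ is an integral, against a non-random positive measure, of terms
\[
\Lambda^x\,E\exp\Big(z_x(\theta)-\frac{\sigma^2}2-\sum_{n=1}^3\int\mathsf v_{\omega_n(r)}(r)\,dr\Big).
\]
By Jensen's inequality and stationarity, each term can only decrease if we replace $z_x(\theta)$ by $\av{Z_x}_\nu$ and $\mathsf v$ by $\bar{\mathsf v}$. Summing the paths again, with $\bar g=(\mathsf H+\operatorname{diag}\bar{\mathsf v})^{-1}$,
\[
-\kappa_\nu(s_1,s_2,s_3)\ge\sum_x\Lambda^xe^{\av{\log W_x}_\nu}\prod_{n=1}^3\bar g(s_n,x).
\]
The same argument with one path gives $\kappa_\nu(s_1,s_2)\ge\bar g(s_1,s_2)\ge0$.

\textbf{Step 4: The limit.} Let the mesh tend to zero. The paths of $Z$ are continuous, and $\sup_{[-\ell,t]}|Z|$ has all exponential moments. By dominated convergence, the cumulants, $\av{W_s}_\nu$ and $\av{\log W_s}_\nu$ converge to their continuous counterparts, uniformly in $s$. The matrix $\bar g$ is the covariance of $Z$ under the tilt $\exp(-\frac12\sum_x\bar{\mathsf v}_xZ_x^2)$, so it converges uniformly to $g$ for the same reason. \qed

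\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:diff}:} We have $\log\av{W_s}_\nu=D_s\Phi(\nu)-\sigma^2/2$, and the derivatives of $\Phi$ are cumulants. Hence
\begin{align*}
\Delta_{\nu_1}\log\av{W_s}_\nu&=\int_{[0,1]^2}\!\int\kappa_{\nu+\theta_0\delta_s+\theta_1\nu_1}(s,r)\,\nu_1(dr)\,d\theta,\\
\Delta_{\nu_1}\Delta_{\nu_2}G(\nu)&=\int_{[0,1]^3}\!\iint\kappa_{\nu+\theta_0\delta_t+\theta_1\nu_1+\theta_2\nu_2}(t,r,r')\,\nu_1(dr)\,\nu_2(dr')\,d\theta.
\end{align*}
The derivatives of $\av{\log W_s}_\nu$ in $\nu$ are also covariances. So Part 1 follows from Lemma~\ref{lem:cum}. Part 2 follows as well, because by Part 1 adding total mass at most $3$ multiplies $\av{W_s}_\nu$ by at most $e^{3\sigma^2}$.

For Part 3, consider any measure $\nu+\theta_0\delta_t+\theta_1\nu_1+\theta_2\nu_2$. By Part 1, on $[t-1/2,t]$ it satisfies $v_s\le C\lambda$ and $\Lambda_se^{\av{\log W_s}}\ge c\lambda$, with constants depending on $A$ and $M$. Extend $v$ by zero outside $[-\ell,t]$. Then
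\[
g(r,s)=\sigma^2\int_0^\infty\frac{e^{-(r-s)^2/(2\theta)}}{\sqrt{2\pi\theta}}\;
E\exp\Big(-\int_0^\theta\big(\tfrac12+\sigma^2v_{\omega(x)}\big)dx\Big)d\theta,
\]
where $\omega$ is a Brownian bridge from $r$ to $s$ of duration $\theta$. Indeed, both sides solve
\[
g(r,s)+\int R(r-x)v_xg(x,s)\,dx=R(r-s),
\]
whose solution is unique because $R$ is positive definite.

Let $r,s\in B$ and keep only $\theta\in[k^{-2},2k^{-2}]$. The bridge stays above $t-1/(2k)$ with probability at least $1-e^{-1/16}$. In that region $\frac12+\sigma^2v\le Ck^2$. The Gaussian factor is at least $ck$. Therefore $g\ge c\sigma^2/k$ on $B\times B$.

Lemma~\ref{lem:cum} now gives $\kappa(t,r)\ge c\sigma^2/k$ and $-\kappa(t,r,r')\ge c\lambda|B|(\sigma^2/k)^3$ for $r,r'\in B$. Elsewhere both quantities are non-negative. Part 3 follows. \qed

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:hell}:} The process $\LL^{1/2}e^{\HH}$ is the likelihood ratio for the intensity $\sqrt{pq}$. It is a non-negative local martingale, which gives the first claim. Next,
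\[
\sqrt{\LL_t}=1+\mathcal M_t-\int_0^t\sqrt{\LL}\,d\HH,\qquad
\mathcal M_t=\int_{(0,t]}\sqrt{\LL_{s-}}\big(\sqrt{q_s/p_s}-1\big)\big(N(ds)-p_s\,ds\big).
\]
The predictable variation of $\mathcal M$ is $2\int\LL\,d\HH$. With $\varsigma=\tau\wedge\inf\{t:\LL_t\ge4\}$, we get
\[
E|\sqrt{\LL_\varsigma}-1|\le\sqrt{8E\HH_\tau}+2E\HH_\tau.
\]
On $\{\tau=T\}$, either $\varsigma=T$ or $\LL_\varsigma\ge4$. In both cases $(1-\LL_T)_+\le2|\sqrt{\LL_\varsigma}-1|$. Since $\dtv(P,Q)=E(1-\LL_T)_+$, and we may assume $E\HH_\tau\le1$, the second claim follows. \qed

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:poin}:} Put $\bar F=E(F\mid Z)$. The Poisson Poincar\'e inequality (Last and Penrose 2017, Chapter 18) states that
\[
\Var(F\mid Z)\le\int\Lambda_rW_r\,E\big((D_rF)^2\mid Z\big)dr.
\]
By the perturbation formula (ibid., Chapter 19), the derivative of $\bar F$ when $Z$ is shifted in a direction $\phi$ is $\int\phi_r\Lambda_rW_rE(D_rF\mid Z)\,dr$. Convolution with $R$ has norm $2\sigma^2$ on $L^2$. As $u\le1$, the Cameron--Martin gradient therefore satisfies
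\[
|\nabla\bar F|^2\le2\lambda\int W_r^2\,E\big((D_rF)^2\mid Z\big)dr.
\]
The Gaussian Poincar\'e inequality (Pisier 1986) states that $\|\bar F-EF\|_n\le C\,\||\nabla\bar F|\|_n$ for $n=2,4$. The case $n=2$ gives \eqref{eq:p1}.

By conditioning on $Z$ and the Cauchy--Schwarz inequality, the left side of \eqref{eq:p2} is at most
\[
C\big(\|\Var(F\mid Z)\|_2+\|\bar F-EF\|_4^2\big).
\]
Use the case $n=4$ and the two bounds above, followed by the Minkowski and H\"older inequalities. This gives \eqref{eq:p2}. \qed

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:stop}:} Let $S=S_N$ be computed from the whole record, and put $\bar S_j=E(S(j)\mid Z)$. Each default contributes at most $\sigma^2$ to $S(j)$. The Poisson Chernoff bound therefore gives
\[
P(S(j)>x\mid Z)\le(e\bar S_j/x)^n\qquad\text{for all real }n\text{ with }1\le n\le x/\sigma^2.
\]
By Jensen's inequality, $E\bar S_j^{\,n}\le(2u)^ne^{n^2\sigma^2/2}$. Take $n=5A^2/\sigma^2\ge5$ and $x=2A^2e^{2+5A^2/2}$. Since $u\le A^2$,
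\[
P(S(j)>x)\le\Big(\frac u{eA^2}\Big)^n\le u^5e^{-n}\le u^5\sigma^2.
\]
Also $S(s)\le eS(j)$ when $|s-j|\le1$. Put $K=ex$. Let $\tau$ be the first $t\ge0$ at which
\[
\sup_{0\le s\le T}\int_{[-\ell,t]}R(s-r)\,N(dr)>K,
\]
capped at $T$. A union bound over $j=1,\dots,T$ completes the proof. \qed

\end{document}
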